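# Heavy-Tailed Amplitudes Let ReLU Sparse Autoencoders Recover Features at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Given enough atoms, $\ell_1$ sparse coding replaces co-occurring features by their combinations. A sparse autoencoder (SAE) must also realize each activation as a single affine-ReLU gate, and the resulting gap is usually counted as a further obstacle to recovery. We show that this gap can cause recovery. If independent features have subexponential amplitudes, such as lognormal or Pareto ones, no gate can select two features at once. Every near-optimal SAE, however wide, then approximately recovers both directions and codes. This holds for polynomially overcomplete random dictionaries in $\mathbb R^d$ with up to $d^{1/2-c}$ active features, given enough moments. In this regime singleton events can be exponentially rare, and wide sparse coding fails.

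We also determine when recovery is exact. For any finite-variance data, an SAE that realizes its oracle gates and gains nothing from an extra slot fires only on rank-one events. Beyond finite variance this necessity fails. For independent sparse antipodal features with amplitude $A$, the teacher is the essentially unique global minimizer at every sufficient width and in every dimension if and only if $\liminf_{t\to\infty}t\,\mathbb E(A-t)_+>0$.

## 1. Introduction

SAEs are trained in the hope that their latents are the features of a model (Bricken et al., 2023). Laptev et al. (2026) examine this hope through two population objects. The oracle utility

$$\mathcal U_\lambda(v;R)=\tfrac12\mathbb E[(\langle v,R\rangle-\lambda)_+^2]$$

is the gain from one new direction with an unrestricted code. The amortized utility $\mathcal A_\lambda\le\mathcal U_\lambda$ is the gain when the code must be one affine-ReLU. They prove that the oracle prefers a teacher direction when singleton events dominate, and that independent co-occurrence already creates merge pressure. They also show that amortization cannot change the preference of a slot whose residual is affine in the input.

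We ask what happens after the teacher features have been subtracted. The residual is no longer affine, and it still rewards merges under $\mathcal U_\lambda$. *Can the realizability gap cancel all of this reward, so that an SAE recovers features which its own oracle would discard?* The test case is unlimited width, where the oracle gives each ray of data its own atom (Bach et al., 2008; Dorrell, 2026).

It can, and the outcome depends on the amplitude tail, which the support-event law does not record. A merged slot is useful only if it fires on co-activations. With constant amplitudes, thresholding a sum detects them. With heavy-tailed amplitudes, a large sum usually comes from one large term.

We prove four results.

- Under a subexponential-type condition, every affine-ReLU gate has one unit of selectivity to share among all features (Theorem 3.2).
- Near-optimal SAEs recover directions and codes in superposition, with errors that do not depend on width (Theorem 4.1, Corollary 4.3).
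- Under finite variance, rank-one events are necessary for an SAE to have both zero gap and no useful extra slot (Theorem 5.1).
- For antipodal features, we find the exact tail condition for exact recovery at every width, uniformly in dimension (Theorem 5.2).

Section 2 fixes the model and Section 3 studies a single gate. Sections 4 and 5 treat approximate and exact recovery. Related work and proofs are in the appendix.

## 2. Latent-ray model and recovery errors

Let $x=W\alpha=\sum_{i=1}^F\alpha_iw_i\in\mathbb R^d$, with unit teacher directions $w_i$ and $\alpha_i\ge0$. Let $A>0$ be an integrable random amplitude. We use two coefficient laws.

- **Independent model.** Here $\alpha_i=Z_iA_i$, with $Z_i\sim\mathrm{Bernoulli}(p)$ and $A_i\sim A$ all independent.
- **Antipodal model.** Here $x=\sum_{i=1}^dx_iu_i$ for an orthonormal basis $(u_i)$, and $x_i=\varepsilon_iZ_iA_i$ with independent uniform signs. The $F=2d$ teachers are $\pm u_i$, with coefficients $(\pm x_i)_+$. This is the antipodal geometry of Elhage et al. (2022).

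In both models $0<p<1$, and $s$ denotes the expected number of active features.

A *gate* is a function $z=(e^\top x+c)_+$. An SAE of width $K$ has gates $z_1,\dots,z_K$, unit decoder directions $d_r$, and a decoder bias $b$. For $\lambda>0$, its residual and loss are

$$R=x-b-\sum_rd_rz_r,\qquad \mathcal L=\tfrac12\mathbb E\|R\|^2+\lambda\sum_r\mathbb Ez_r\in[0,\infty].$$

The encoder is untied and its weights are unrestricted. A slot is *live* if $\mathbb Ez_r>0$.

Dividing a slot into scaled copies leaves the loss unchanged, so recovery must be measured after pooling. Let $i(r)$ maximize $\langle d_r,w_i\rangle$, and set $\hat z_i=\sum_{r:i(r)=i}z_r$. The target code is $g_i=(\alpha_i-\lambda)_+$.

**Definition 2.1 (Recovery errors).**

$$\mathrm{Dir}=\frac1s\sum_r\mathbb E[z_r]\,\|d_r-w_{i(r)}\|^2,\qquad \mathrm{Code}=\frac1s\sum_i\mathbb E|\hat z_i-g_i|.$$

Recovery is *exact* if both vanish.

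Direction recovery does not imply support recovery (Laptev et al., 2026, Section 6), so we bound both errors. The code error counts false positives, absorption holes and wrong amplitudes.

## 3. What can a single gate select?

A standard duality identity reduces every width to a question about one gate.

**Lemma 3.1 (Loss identity).** *Let $y$ be a bounded random vector with mean zero, and put $\mathcal D(y)=\mathbb E\langle y,x\rangle-\frac12\mathbb E\|y\|^2$. Every SAE satisfies*

$$\mathcal L=\mathcal D(y)+\tfrac12\mathbb E\|R-y\|^2+\sum_r\big(\lambda\mathbb Ez_r-\langle d_r,\mathbb E[yz_r]\rangle\big).\tag{1}$$

When $y$ is the teacher's residual, a slot contributes negatively only if $\|\mathbb E[yz]\|>\lambda\mathbb Ez$. To limit this, suppose that for an independent copy $A'$ and some finite $L$,

$$\mathbb P(A+A'>u)\le L\,\mathbb P(A>u)\qquad\text{for all }u.\tag{2}$$

This is the O-subexponential condition (Shimura & Watanabe, 2005). It holds for every subexponential law, because the ratio of the two probabilities then tends to 2. Examples are Pareto laws, lognormal laws, and Weibull laws with shape below one (Foss et al., 2013).

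For a live gate, let $\mathbb P_z$ be the law reweighted by $z/\mathbb Ez$. Then $\pi_i=\mathbb P_z(Z_i=1)$ is the gate's activation-weighted precision for feature $i$.

**Theorem 3.2 (Selectivity budget).** *In the independent model with (2), for every dictionary and every live gate,*

$$\sum_{i=1}^F(\pi_i-2Lp)_+\le1.$$

Above a background of order $p$, precision gained for one feature is unavailable to the others. A detector for a conjunction would need two units.

## 4. Does a wide SAE recover directions and codes?

Throughout this section we use the independent model. Define

$$\gamma=\max_{i\ne j}|\langle w_i,w_j\rangle|,\qquad \eta=p\max_{\|v\|=1}\sum_i|\langle v,w_i\rangle|\le p\sqrt F\,\|W\|_{\rm op}.$$

Let $\kappa=\frac12\mathbb E\min(A,\lambda)^2+\lambda\mathbb E(A-\lambda)_+$, the cost of coding one isolated feature. Constants $C$ depend only on $\lambda$, the law of $A$, and $q$ where it appears.

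### 4.1. The positive case: subexponential amplitudes

**Theorem 4.1 (Recovery at every width).** *Assume (2), $\mathbb EA^2<\infty$, $\gamma\le\frac12$ and $\eta\le1$. Every SAE has $\mathcal L\ge s(\kappa-C\eta)$. If $\mathcal L\le s(\kappa+\delta)$ with $0\le\delta\le1$, then*

$$\mathrm{Dir}\le C(\delta+\eta),\qquad \mathrm{Code}\le C\sqrt{\delta+\eta}.$$

**Proposition 4.2 (The teacher attains the bound).** *Let $s\ge1$ and $\mathbb EA^q<\infty$ for an integer $q\ge2$. Suppose $\delta_0:=\gamma s+F(\gamma s)^{q/2}\le1$. The SAE with $d_i=w_i$, $z_i=(\langle w_i,x\rangle-\lambda)_+$ and $b=0$ has $\mathcal L\le s(\kappa+C\delta_0)$.*

**Corollary 4.3 (Recovery in superposition).** *Fix $B\ge1$, $c>0$ and $\lambda>0$. Let $A$ satisfy (2) and have a finite moment of integer order $q>\max(2,2B/c)$. Draw the teachers independently and uniformly from the sphere, with $d\le F\le d^B$ and $1\le s\le d^{1/2-c}$.*

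*With probability tending to one as $d\to\infty$, the following holds simultaneously for all $K\ge F$. Every width-$K$ SAE within $o(s)$ of the infimal loss at that width has $\mathrm{Dir}=o(1)$ and $\mathrm{Code}=o(1)$.*

Lognormal amplitudes qualify for every $B$ and $c$. The probability of a singleton event is at most $se^{1-s}$, so this regime extends far beyond singleton dominance.

### 4.2. Removing the gate constraint or the tail

**Proposition 4.4 (Two failures with the same support law).** *Let $s\to\infty$.*

*(a) Under the assumptions of Theorem 4.1, the infimal loss over all widths with unrestricted nonnegative codes is $O(\sqrt s)$.*

*(b) If $A\equiv1$, $\lambda<1$ and the teachers are orthonormal, the infimal SAE loss over all widths is $o(s)$.*

*In either case, solutions within $o(s)$ of that infimum have $\mathrm{Code}\ge\mathbb E(A-\lambda)_+-o(1)$.*

For small $\eta$, amortization thus multiplies the optimal loss by $\Omega(\sqrt s)$ even at unlimited width. The oracle saves this cost by merging features, and under (2) the SAE cannot follow it.

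## 5. When is recovery exact?

### 5.1. Finite variance forces rank-one events

Write $R_{-r}=R+d_rz_r$. Slot $r$ *realizes its oracle gate* if $z_r=(d_r^\top R_{-r}-\lambda)_+$ almost surely. The next result assumes no latent model.

**Theorem 5.1 (Necessity of rank-one events).** *Let $x$ have any law with $\mathbb E\|x\|^2<\infty$. Suppose every slot of an SAE realizes its oracle gate, and no additional slot lowers the loss. Then, for every $r$,*

$$x-b\in\mathbb R_+d_r\qquad\text{a.s. on }\{z_r>0\}.$$

The additional slot is itself restricted to an affine-ReLU gate. In the finite-variance setting of Laptev et al. (2026), this gives a necessary condition to accompany their sufficient ones.

### 5.2. The exact tail threshold

In the antipodal model, the *teacher SAE* has directions $\pm u_i$, gates $(\pm x_i-\lambda)_+$ and no decoder bias. It realizes its oracle gates. Its residual is bounded, so its loss is finite even when $\mathbb EA^2=\infty$.

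**Theorem 5.2 (Tail dichotomy).** *Consider the antipodal model.*

*(a) Suppose $\liminf_{t\to\infty}t\,\mathbb E(A-t)_+>0$. There is $p_0>0$, depending only on the law of $A$, such that the following holds for all $p\le p_0$, $d\ge1$, $\lambda>0$ and $K\ge2d$. The teacher SAE is a global minimizer, and every global minimizer recovers exactly.*

*(b) Suppose the lower limit is zero. For all $p$, all $d\ge2$, all $\lambda$ with $\mathbb P(A>\lambda)>0$ and all $K\ge2d+1$, no global minimizer has $\mathrm{Dir}=0$.*

No regularity of the tail is assumed. If $\mathbb P(A>t)\asymp t^{-a}$ with $a>1$, case (a) is exactly $a\le2$. Because $p_0$ does not depend on $d$, a constant fraction of the features may be active together.

The general proof gives a very small $p_0$. For a concrete family, a shorter argument gives a moderate one.

**Proposition 5.3 (Explicit constant).** *If $\mathbb P(A>u)=(1+u)^{-a}$ with $1<a<2$, the conclusion of Theorem 5.2(a) holds whenever $p<(2-a)/(8-3a)$. For $a=3/2$, this is $p<1/7$.*

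The main step behind Theorem 5.2(a) is the following inequality. Its constant must be exactly one for (1) to certify optimality.

**Theorem 5.4 (Gated sign inequality).** *Let $Y_1,\dots,Y_n$ be independent and symmetric, with $\mu_j=\mathbb E|Y_j|\in(0,\infty)$. Suppose that, with $\rho=10^{-16}$,*

$$\mathbb E(Y_j-u)_+\ge\frac{\mu_j^2}{2(\mu_j+\rho u)}\qquad\text{for all }j\text{ and }u\ge0.\tag{3}$$

*Then for every real $t$, the variable $z=(\sum_jY_j-t)_+$ satisfies*

$$\sum_j\big(\mathbb E[\operatorname{sgn}(Y_j)z]\big)^2\le(\mathbb Ez)^2,$$

*with strict inequality if $n\ge2$. Here $\operatorname{sgn}(0)=0$.*

*Table 1. Regimes at unlimited width, under the hypotheses of the cited results.*

| Codes | Amplitudes | Outcome | Result |
|---|---|---|---|
| Unrestricted | Subexponential, finite variance | Code recovery fails | Proposition 4.4(a) |
| One-ReLU | Constant | Code recovery fails | Proposition 4.4(b) |
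| One-ReLU | Subexponential, enough moments | Approximate recovery | Corollary 4.3 |
| One-ReLU | Antipodal, $\liminf t\,\mathbb E(A-t)_+=0$ | One extra slot beats the teacher | Theorem 5.2(b) |
| One-ReLU | Antipodal, $\liminf t\,\mathbb E(A-t)_+>0$ | Exact recovery | Theorem 5.2(a) |

The exponent two has a simple explanation. Tilting one feature's gate by $\epsilon$ toward another feature gains order $\epsilon^2$. The tilted gate also fires by mistake when the other feature exceeds order $1/\epsilon$. For a tail of index $a$, that costs order $\epsilon^a$.

## 6. Conclusion

The restriction to one-ReLU gates can make features identifiable at widths where sparse coding loses them. Subexponential amplitudes give approximate recovery without singleton dominance. In the antipodal model, exact recovery has a sharp threshold at the $t^{-2}$ tail.

The results concern population optima and do not show that training finds them. The positive results use independence, and the errors of Theorem 4.1 are averages that allow exceptional slots of small total activation. We do not claim that (2), the range $s\le d^{1/2-c}$, or our values of $p_0$ are optimal. Whether features of pretrained models satisfy (2) over a useful range is an empirical question.

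## A. Appendix roadmap

Section B discusses earlier work. Section C proves the results of Sections 3 and 4. Section D proves the negative results of Section 5. Section E proves the gated sign inequality, and Section F derives exact recovery from it.

## B. Related work

**SAE recovery guarantees.** Cui et al. (2026) prove recovery for tied, unpenalized SAEs in the limit of one-sparse data, with uniqueness at $K=F$. Tang et al. (2026) analyze an approximate loss for $p\le1/F$. Chen et al. (2026) give a guarantee for a particular training algorithm. Peng et al. (2026) prove recovery across dictionary sizes using unrestricted codes, a hard sparsity level matched to the data, and a restricted isometry constraint on the learned dictionary. Our results use the ordinary untied ReLU–$\ell_1$ objective with many co-active features, and constrain neither the width nor the learned geometry. We know of no earlier recovery guarantee in that setting.

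**Wide dictionaries.** Till (2024) argued that wide SAEs should learn combinations of features, and Proposition 4.4 quantifies that idea. For unrestricted codes, Dorrell (2026), building on Bach et al. (2008), obtains one atom per data ray and the pointwise stability test $\|R\|\le\lambda$. Dalili & Mahdavi (2026) show that basis dictionaries are unstable under exact coding. Theorem 5.1 reaches a ray conclusion from the weaker test against affine-ReLU gates. Theorem 5.2 shows that the conclusion fails without its moment assumption.

**Encoder restrictions.** O'Neill et al. (2025) and Barin-Pacela et al. (2026) study amortization as a source of error. Hindupur et al. (2025) show that the geometry of an encoder determines which concepts it can detect. Laptev et al. (2026, Proposition H.5) observe that direction-dependent gaps can reverse a ranking. Plascencia (2026) finds that trained SAEs differ from exact-coding optima and leaves the role of amortization open. The bounded, nested generator of that study lies outside our assumptions.

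**Techniques.** Lemma 3.1 is the usual dual-certificate argument for convex neural networks (Bengio et al., 2005; Bach, 2017). The perturbation in Section D is related to neuron splitting (Wu et al., 2019). The single-big-jump principle behind (2) is classical (Foss et al., 2013).

## C. Approximate recovery proofs

### C.1. Proof of Lemma 3.1

Write $\frac12\|R\|^2=\frac12\|R-y\|^2+\langle y,R\rangle-\frac12\|y\|^2$. Substitute the definition of $R$ in the middle term and take expectations. The bias disappears because $\mathbb Ey=0$. ∎

### C.2. Proof of Theorem 3.2

Fix $i\ne j$. The gate has the form $(V+e_i\alpha_i+e_j\alpha_j)_+$, with $V$ independent of $(\alpha_i,\alpha_j)$. Say $e_i\ge e_j$. Then

$$\mathbb E(V+e_iA+e_jA')_+\le\mathbb E(V+e_i(A+A'))_+\le L\,\mathbb E(V+e_iA)_+.$$

For $e_i>0$, the last step follows by conditioning on $V$ and integrating (2). For $e_i\le0$, it follows from monotonicity and $L\ge1$. Hence

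$$(1-p)\,\mathbb P_z(Z_i=Z_j=1)\le Lp\,\mathbb P_z(Z_i=1,Z_j=0).$$

This gives $\mathbb P_z(Z_i=Z_j=1)\le Lp\,\pi_i\le Lp(\pi_i+\pi_j)$.

For a set $J$, put $\Pi=\sum_{i\in J}\pi_i$. Jensen's inequality gives

$$\Pi^2\le\mathbb E_z\Big(\sum_{i\in J}Z_i\Big)^2\le\Pi+2Lp|J|\,\Pi.$$

So $\Pi-2Lp|J|\le1$. Take $J=\{i:\pi_i>2Lp\}$. ∎

### C.3. Proof of Theorem 4.1

Discard dead slots. The definition of $\eta$ gives

$$p\le\eta,\qquad p^2\sum_{i,j}|\langle w_i,w_j\rangle|\le s\eta.\tag{4}$$

Let $\pi_{ri}$ be the precisions of slot $r$ and $\omega_{ri}=(\pi_{ri}-2Lp)_+$, so $\sum_i\omega_{ri}\le1$. Put

$$\omega_r=\omega_{r,i(r)},\qquad c_r=\langle d_r,w_{i(r)}\rangle,\qquad \Delta_r=(1-c_r)+(1-\omega_r).$$

**Test vectors.** Let $\phi$ be any random vector with $|\phi_i|\le Z_i$, and put $\bar\phi=\phi-\mathbb E\phi$. Let $\theta_{ri}$ be $\mathbb E[\phi_iz_r]/\mathbb Ez_r$, soft-thresholded at $2Lp$. Then $|\theta_{ri}|\le\omega_{ri}$, and $\theta_{ri}$ is within $3Lp$ of $\mathbb E[\bar\phi_iz_r]/\mathbb Ez_r$. Therefore

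$$\left|\frac{\langle d_r,\mathbb E[z_rW\bar\phi]\rangle}{\mathbb Ez_r}-\sum_i\theta_{ri}\langle d_r,w_i\rangle\right|\le3L\eta.\tag{5}$$

**Directions.** Let $\psi_i=\min(\alpha_i,\lambda)$ and $y=W(\psi-\mathbb E\psi)$. By independence,

$$\mathcal D(y)=F\big(\operatorname{Cov}(\psi_1,\alpha_1)-\tfrac12\operatorname{Var}\psi_1\big)\ge s\big(\kappa-p(\mathbb EA)^2\big).$$

Apply (5) with $\phi=\psi/\lambda$, for which $\theta_{ri}\ge0$. For $j\ne i(r)$,

$$\langle d_r,w_j\rangle\le\tfrac12\|w_j+w_{i(r)}\|\le\tfrac78.$$

Thus

$$1-\sum_i\theta_{ri}\langle d_r,w_i\rangle\ge\omega_r\big(1-(c_r)_+\big)+\frac{1-\omega_r}8\ge\frac{\max\{1-(c_r)_+,\,1-\omega_r\}}8\ge\frac{\Delta_r}{24}.$$

Insert this in (1) and use $\lambda\sum_r\mathbb Ez_r\le\mathcal L$:

$$\tfrac12\mathbb E\|R-y\|^2+\frac\lambda{24}\sum_r\Delta_r\mathbb Ez_r\le(1+3L\eta)\mathcal L-\mathcal D(y).\tag{6}$$

The left side is nonnegative, which gives the lower bound on $\mathcal L$. If $\mathcal L\le s(\kappa+\delta)$, the right side is at most $Cs(\delta+\eta)$. Since $\|d_r-w_{i(r)}\|^2\le2\Delta_r$, the bound on $\mathrm{Dir}$ follows.

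**Codes.** Now take $\phi_i=Z_i\operatorname{sgn}(\hat z_i-g_i)$. By (4), $\mathbb E\|W\bar\phi\|^2\le\mathbb E\|W\phi\|^2\le2s$. The vector $\sum_rd_rz_r-Wg$ differs from $y-R$ by a constant. Cauchy–Schwarz and (6) give

$$\Big|\mathbb E\Big\langle W\bar\phi,\sum_rd_rz_r-Wg\Big\rangle\Big|\le Cs\sqrt{\delta+\eta}.$$

The sum in (5) is within $\Delta_r$ of $\theta_{r,i(r)}$, which is within $2Lp$ of $\mathbb E[\phi_{i(r)}z_r]/\mathbb Ez_r$. Using (6) and $\sum_r\mathbb Ez_r\le Cs$, we obtain

$$\mathbb E\Big\langle W\bar\phi,\sum_rd_rz_r\Big\rangle=\sum_i\mathbb E[\phi_i\hat z_i]+O(s(\delta+\eta)).$$

For $i\ne j$ we have $|\mathbb E\phi_ig_j|\le\mathbb EZ_ig_j\le p^2\mathbb EA$. The same bound holds for $|\mathbb E\phi_i\,\mathbb Eg_j|$ for all $i,j$. By (4),

$$\mathbb E\langle W\bar\phi,Wg\rangle=\sum_i\mathbb E[\phi_ig_i]+O(s\eta).$$

Together, the last three displays give $\sum_i\mathbb E[Z_i|\hat z_i-g_i|]\le Cs\sqrt{\delta+\eta}$. On $\{Z_i=0\}$ we have $g_i=0$, and

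$$\sum_i\mathbb E[(1-Z_i)\hat z_i]=\sum_r(1-\pi_{r,i(r)})\mathbb Ez_r\le\sum_r\Delta_r\mathbb Ez_r\le Cs(\delta+\eta).\qquad∎$$

### C.4. Proofs of Proposition 4.2 and Corollary 4.3

Let $N=\sum_iZ_i$, $I=\gamma\sum_i\alpha_i$ and $\xi_i=z_i-g_i$. Always $|\xi_i|\le I$, and $|\xi_i|\le(I-\lambda)_+$ when $Z_i=0$. The Gram matrix of the active teachers has norm at most $1+\gamma N$. Hence

$$\|W\xi\|\le\sqrt{N(1+\gamma N)}\,I+F(I-\lambda)_+,\qquad \|\xi\|_1\le NI+F(I-\lambda)_+.$$

Since $s\ge1$, binomial moments satisfy $\mathbb EN^k\le C_ks^k$. For integers $k\le q$, we have $\mathbb E[I^k\mid N]\le(\gamma N)^k\mathbb EA^k$. In particular, $\mathbb E(I-\lambda)_+^k\le\lambda^{k-q}\mathbb EI^q\le C(\gamma s)^q$ for $k=1,2$. Therefore

$$\|W\xi\|_{L^2}\le C\sqrt s\,\delta_0,\qquad \mathbb E\|\xi\|_1\le Cs\delta_0.$$

Finally, $R=W\psi-W\xi$, $\mathbb E\|W\psi\|^2\le s\,\mathbb E\min(A,\lambda)^2+\gamma s^2\lambda^2$, and $\sum_i\mathbb Eg_i=s\,\mathbb E(A-\lambda)_+$. Substitution in $\mathcal L$ proves the proposition.

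For random teachers, standard concentration gives $\gamma=O(\sqrt{\log d/d})$ and $\|W\|_{\rm op}=O(\sqrt{F/d})$ with probability tending to one (Vershynin, 2018, Theorems 3.4.6 and 4.6.1). Then $\eta=O(s/\sqrt d)\to0$. Also $\delta_0\to0$, because $cq/2>B$. Proposition 4.2 bounds the infimal loss at every width $K\ge F$, so Theorem 4.1 applies with $\delta=o(1)$. ∎

### C.5. Proof of Proposition 4.4

(a) Take an arbitrarily fine finite net of the sphere as the dictionary. Code $x$ by the atom nearest to $x/\|x\|$, with coefficient $\|x\|$. The infimal loss is then at most $\lambda\mathbb E\|x\|$, and $\mathbb E\|x\|^2\le Cs$ by (4).

(b) Fix $k$. For each $k$-subset $J$, use the direction $k^{-1/2}\sum_{i\in J}w_i$ and the gate

$$\frac{\sqrt k\,(k-1)!}{s^{k-1}}\Big(\sum_{i\in J}\langle w_i,x\rangle-k+1\Big)_+.$$

The reconstruction is $x\prod_{j=1}^{k-1}\frac{N-j}s$. Since $\|x\|^2=N$ and $N/s\to1$ in every $L^m$, its expected squared error is $o(s)$. Since $\mathbb E\binom Nk\le s^k/k!$, the penalty is at most $\lambda s/\sqrt k$. Let $s\to\infty$ and then $k\to\infty$.

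In both cases, loss $o(s)$ forces $\sum_i\mathbb E\hat z_i=o(s)$, whereas $\sum_i\mathbb Eg_i=s\,\mathbb E(A-\lambda)_+$. ∎

## D. Necessity proofs

**Lemma D.1 (Vanishing transverse moments).** *Suppose $\mathbb E[(1+\|R\|)(1+\|x\|)]<\infty$ and*

$$\|\mathbb E[Rz]\|\le\lambda\mathbb Ez\qquad\text{for every gate }z.\tag{7}$$

*Let $\ell$ be affine in $x$ and let $v$ be a unit vector. Suppose $v^\top R\le\lambda$ a.s., with equality on $\{\ell>0\}$. If $f$ is affine in $x$ and $\liminf_{t\to\infty}t\,\mathbb E(f-t)_+=0$, then*

$$\mathbb E[(R-\lambda v)f\,\mathbf 1_{\{\ell>0\}}]=0.$$

*Proof.* Put $\sigma=\lambda-v^\top R\ge0$, and let $P$ project onto $v^\perp$. Condition (7) reads

$$\|\mathbb E[PRz]\|^2+(\lambda\mathbb Ez-\mathbb E\sigma z)^2\le(\lambda\mathbb Ez)^2.$$

Thus every gate satisfies

$$\mathbb E\sigma z\le2\lambda\mathbb Ez,\qquad \|\mathbb E[PRz]\|^2\le2\lambda\,\mathbb Ez\,\mathbb E\sigma z.\tag{8}$$

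Choose $\delta>0$ with $\mathbb P(\ell=\delta)=0$, and let $z_\epsilon=(\ell-\delta+\epsilon f)_+$. Since $\sigma$ vanishes on $\{\ell>0\}$, we have $\sigma z_\epsilon\le\sigma(\epsilon f-\delta)_+$. Apply the first part of (8) to the gate $(\epsilon f-\delta)_+$:

$$\mathbb E\sigma z_\epsilon\le2\lambda\epsilon\,\mathbb E(f-\delta/\epsilon)_+=o(\epsilon^2)$$

along a sequence $\epsilon\downarrow0$. By the second part of (8), $\mathbb E[PRz_0]=0$ and $\mathbb E[PRz_\epsilon]=o(\epsilon)$ along that sequence.

Dominated convergence for $(z_\epsilon-z_0)/\epsilon$ now gives $\mathbb E[PRf\mathbf 1_{\{\ell>\delta\}}]=0$. Let $\delta\downarrow0$, and note that $PR=R-\lambda v$ on $\{\ell>0\}$. ∎

### D.1. Proof of Theorem 5.1

Adding direction $v$ with gate $cz$ changes the loss by $c(\lambda\mathbb Ez-v^\top\mathbb E[Rz])+O(c^2)$. So (7) holds.

The oracle-gate condition is $z_r=(d_r^\top R+z_r-\lambda)_+$. It says that $d_r^\top R\le\lambda$, with equality on $\{z_r>0\}$. Finite variance makes Lemma D.1 applicable to every affine $f$. Apply it to the coordinates of $x-b-\lambda d_r$ and take the trace:

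$$\mathbb E\big[\langle R-\lambda d_r,\;x-b-\lambda d_r\rangle\mathbf 1_{\{z_r>0\}}\big]=0.$$

Since $x-b=R+\sum_kd_kz_k$ and $z_kd_k^\top R=\lambda z_k$, the inner product equals

$$\|R-\lambda d_r\|^2+\lambda\sum_kz_k(1-\langle d_r,d_k\rangle).$$

All terms are nonnegative. So on $\{z_r>0\}$ we have $R=\lambda d_r$, and only slots with $d_k=d_r$ fire. ∎

### D.2. Proof of Theorem 5.2(b)

Let $y=\sum_iy_iu_i$ be the teacher's residual, where $y_i=\operatorname{sgn}(x_i)\min(|x_i|,\lambda)$. By (1), the teacher has loss $\mathcal D(y)$. Any SAE with $\mathrm{Dir}=0$ has at least this loss, because $|y_i|\le\lambda$. It remains to do better with $2d+1$ slots.

Suppose $y$ satisfied (7). Lemma D.1 with $\ell=x_1-\lambda$, $v=u_1$ and $f=x_2$ would give $\mathbb P(x_1>\lambda)\,\mathbb E[y_2x_2]=0$, which is false. So there are a gate $z=(\sum_ie_ix_i-t)_+$ and a unit vector $v$ with $v^\top\mathbb E[yz]>\lambda\mathbb Ez$.

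This gate may have infinite variance, so we cancel its tail using teacher slots. Choose $\sigma_i\in\{\pm1\}$ with $e_i=\sigma_i|e_i|$. Put

$$\tilde g_i=(\sigma_ix_i-\lambda)_+,\qquad \zeta=z-\sum_i|e_i|\tilde g_i.$$

Up to a bounded term, $-\zeta$ is the smaller of $\sum_i(e_ix_i)_+$ and $\sum_i(-e_ix_i)_+$. The square of that minimum is at most their product, which is at most $\sum_{i<j}|e_ie_jx_ix_j|$. Hence $\zeta\in L^2$.

Add the slot $(v,cz)$. Replace the decoder $\sigma_iu_i$ of $\tilde g_i$ by $\sigma_iu_i-c|e_i|v$, absorbing its norm into the gate. The residual becomes $y-cv\zeta$. Since $\mathbb E[y\tilde g_i]=\lambda\sigma_iu_i\mathbb E\tilde g_i$, the right derivative of the loss at $c=0$ is

$$-v^\top\mathbb E[y\zeta]+\lambda\mathbb Ez-\lambda\sum_i|e_i|\langle v,\sigma_iu_i\rangle\mathbb E\tilde g_i=\lambda\mathbb Ez-v^\top\mathbb E[yz]<0.\qquad∎$$

## E. Proof of the gated sign inequality

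### E.1. A mean-excess bound

The first lemma needs no tail assumption.

**Lemma E.1.** *Let $V$ be a finite sum of independent symmetric variables, each with absolute mean at most $\mu$. For $t>0$ and $P=\mathbb P(V>t)$,*

$$tP^2\le80\,\mathbb E(V-t)_++5\mu P.$$

*Proof.* Assume $P>0$ and set $u=\mathbb E(V-t)_+/P$. Adding one summand raises the expected positive part of a sum by at most $\mu/2$. Greedy grouping therefore gives independent block sums $V_0,\dots,V_M$ with

$$\mathbb E(V_0)_+<8u,\qquad 8u\le\mathbb E(V_k)_+\le8u+\mu/2\quad(1\le k\le M).$$

For $k\ge1$, independence gives $uP\ge\mathbb E(V_k)_+\,\mathbb P(V-V_k>t)$. Hence

$$\mathbb P(V>t,\,V_k\le0)\le\mathbb P(V-V_k>t)\le P/8.$$

Let $Q$ count the indices $k\ge1$ with $V_k\le0$. By Markov's inequality, $\mathbb P(V>t,\,Q\le M/4)\ge P/2$. This is also true when $M=0$. It follows that

$$\frac{tP}2\le\sum_{k=0}^M\mathbb E\big[(V_k)_+\mathbf 1_{\{Q\le M/4\}}\big].$$

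Each block is nonpositive with probability at least $1/2$. For $k\ge1$, given any positive value of $V_k$, the probability of $Q\le M/4$ is at most

$$\mathbb P\big(\mathrm{Bin}(M-1,\tfrac12)\le M/4\big)\le2\,\mathbb P\big(\mathrm{Bin}(M,\tfrac12)\le M/4\big)\le4/M,$$

by symmetry and Chebyshev's inequality. Thus $tP/2\le5(8u+\mu/2)$. ∎

### E.2. Notation and elementary facts

Write $S=\sum_jY_j$, $S_{-j}=S-Y_j$, and

$$h_j(u)=\mathbb E(Y_j-u)_+,\quad G=\mathbb Ez,\quad G_j=\mathbb E(S_{-j}-t)_+,\quad m_j=\mathbb E[\operatorname{sgn}(Y_j)z].$$

By symmetry, for real $w$,

$$\mathbb E(w+Y_j)_+=w_++h_j(|w|),\tag{9}$$

$$k_j(w):=\mathbb E[\operatorname{sgn}(Y_j)(w+Y_j)_+]=\begin{cases}h_j(-w),&w\le0,\\ \mu_j-h_j(w),&w\ge0.\end{cases}$$

The function $k_j$ is nondecreasing with values in $[0,\mu_j]$, and $m_j=\mathbb Ek_j(S_{-j}-t)\ge0$.

Let $t\ge0$ and $T=\mathbb E|S-t|=t+2G$. By Jensen's inequality, every subsum $V$ has $\mathbb E|V-t|\le T$ and $\mathbb E(V-t)_+\le G$. Add the summands one at a time using (9). Since $h_j$ is convex and nonincreasing, we get

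$$\sum_{j\in J}h_j(T)\le\mathbb E\Big(\sum_{j\in J}Y_j-t\Big)_+\qquad\text{for every }J.\tag{10}$$

Now assume (3). It is an equality at $u=0$, so comparing right derivatives gives $\mathbb P(Y_j\ne0)\le\rho$. Consequently

$$m_j\le\mathbb E[z\mathbf 1_{\{Y_j\ne0\}}]\le G-(1-\rho)G_j.\tag{11}$$

Also, (3) gives $\mu_j(\mu_j-2h_j(T))\le2\rho Th_j(T)$. Since $0\le\mu_j-2h_j(T)\le\mu_j$,

$$\mu_j/2\le h_j(T)+\sqrt{\rho Th_j(T)/2}.\tag{12}$$

Let $m_{-1}=(m_j)_{j\ge2}$. We will twice use the following criterion:

$$\text{if }\ 0<\omega\le\tfrac12,\quad G_1\ge\omega G,\quad \|m_{-1}\|\le\big(\omega+\tfrac14\sqrt\omega\big)G,\quad\text{then }\ \|m\|<G.\tag{13}$$

Indeed, by (11),

$$\frac{\|m\|^2}{G^2}\le(1-(1-\rho)\omega)^2+\big(\omega+\tfrac14\sqrt\omega\big)^2\le1-\omega\big(\tfrac7{16}-2\rho\big).$$

### E.3. Proof of Theorem 5.4

It suffices to treat $t\ge0$. For $t<0$, write $z=S_++\xi$. Then $0\le\xi\le|t|$ and $\mathbb E\xi\ge|t|/2$. Bessel's inequality bounds the norm of $(\mathbb E[\operatorname{sgn}(Y_j)\xi])_j$ by $\sqrt{\operatorname{Var}\xi}\le|t|/2\le\mathbb E\xi$. So the claim at $0$ implies the claim at $t$, including strictness.

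We use induction on $n$. The case $n=1$ is immediate. Let $n\ge2$ and $t\ge0$.

**Central thresholds: $G\ge\sqrt\rho\,T$.** Symmetry gives $m_j\le\mathbb Ek_j(S_{-j})=\mu_j/2$. Put $\omega_j=h_j(T)/G>0$. By (10) and (12),

$$\sum_j\omega_j\le1,\qquad m_j/G\le\omega_j+\rho^{1/4}\sqrt{\omega_j}.$$

If every $\omega_j\le1/2$, then $\|m\|/G\le2^{-1/2}+\rho^{1/4}<1$. Otherwise relabel so that $\omega_1>1/2$. By (10), criterion (13) applies with $\omega=\sum_{j\ge2}\omega_j$.

**Tail thresholds: $G<\sqrt\rho\,T$.** Now $T\le2t$, and (12) gives $\mu_j\le3\sqrt\rho\,T$. By (3), $\mu_j^2\le16\sqrt\rho\,t\,h_j(T)$. Set

$$\epsilon=4\rho^{1/4},\qquad u_0=\sqrt{tG},\qquad C_0=160,$$

so that $2C_0\epsilon=0.128$. By (10),

$$\|\mu\|\le\epsilon u_0,\qquad \sum_{j\ne i}\mu_j^2\le\epsilon^2tG_i\quad\text{for each }i.\tag{14}$$

*Step 1: subsums rarely approach the threshold.* For every subsum $V$ and every $u\ge0$,

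$$\mathbb P(V\ge t-u)\le C_0(u_0+u)/t.\tag{15}$$

By continuity of the bound, it suffices to treat the event $V>t-u$. The case $u\ge t/2$ is trivial. Otherwise put $P=\mathbb P(V>t-u)$, so that $\mathbb E(V-t+u)_+\le G+uP$. Lemma E.1 at threshold $t-u$ gives

$$(tP)^2\le160u_0^2+(160u+10u_0)\,tP.$$

Thus $tP\le(\sqrt{160}+10)u_0+160u$, which proves (15).

*Step 2: two summands are rarely both needed.* Let $E_j=\{S_{-j}\le t-u_0\}$ and $\beta_j=\mathbb P_z(E_j)$. On $E_j$ we have $k_j(S_{-j}-t)=\mathbb E[z\mid S_{-j}]$. Off $E_j$, use $k_j\le\mu_j$ and (15). This gives

$$m_j\le\beta_jG+2C_0\mu_ju_0/t,\qquad\text{so}\qquad \|m\|/G\le\|\beta\|+2C_0\epsilon.$$

Fix $i\ne j$. On $E_i\cap E_j\cap\{z>0\}$, both $Y_i$ and $Y_j$ exceed $u_0$, and

$$z\le\min(Y_i,Y_j),\qquad S-Y_i-Y_j>t-2\max(Y_i,Y_j).$$

Condition on $(Y_i,Y_j)$ and apply (15):

$$\mathbb E[z\mathbf 1_{E_i\cap E_j}]\le\frac{3C_0}t\,\mathbb E[(Y_i)_+(Y_j)_+]\le\frac{C_0\mu_i\mu_j}t.$$

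Jensen's inequality, Cauchy–Schwarz and (14) now give

$$\|\beta\|^4\le\mathbb E_z\Big(\sum_j\beta_j\mathbf 1_{E_j}\Big)^2\le\|\beta\|^2\Big(\max_j\beta_j+C_0\epsilon^2\Big).$$

If every $\beta_j\le1/2$, then $\|m\|/G\le\sqrt{1/2+C_0\epsilon^2}+0.128<1$.

*Step 3: one dominant summand.* Otherwise relabel so that $\beta_1>1/2$. By (9), $G-G_1\ge\beta_1G$. Hence $\omega:=G_1/G$ lies in $(0,1/2)$.

For $j\ge2$, put $V=S-Y_1-Y_j$ and $m_j'=\mathbb Ek_j(V-t)$. The induction hypothesis for $S_{-1}$ gives $\|m'\|\le G_1$. For fixed $v\ge0$,

$$k_j(v-u)-k_j(-u)\le\varphi(u):=\begin{cases}\mu_j,&u\le v,\\ h_j(u-v)-h_j(u),&u>v.\end{cases}$$

By convexity of $h_j$, the function $\varphi$ is nonincreasing. Moreover,

$$\int_0^\infty\varphi=v\mu_j+\int_0^vh_j\le\tfrac32v\mu_j.$$

Apply (15) to each superlevel set of $\varphi$ and integrate over the levels:

$$\mathbb E\varphi(t-V)\le C_0\mu_j\big(u_0+\tfrac32v\big)/t.$$

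Now take $v=(Y_1)_+$, whose mean is $\mu_1/2\le u_0/2$. Since $k_j$ is nondecreasing, we obtain $m_j\le m_j'+2C_0\mu_ju_0/t$. By (14),

$$\|m_{-1}\|\le G_1+2C_0\epsilon\sqrt{GG_1}\le\big(\omega+\tfrac14\sqrt\omega\big)G.$$

Criterion (13) completes the induction. ∎

## F. Exact recovery proofs

### F.1. Proof of Theorem 5.2(a)

Put $H(u)=\mathbb E(A-u)_+$ and

$$c_A=\inf_{u>0}\frac{uH(u)}{\mathbb EA\;\mathbb E\min(A,u)}.$$

The ratio is at least $\max\{H(u)/\mathbb EA,\ uH(u)/(\mathbb EA)^2\}$. The hypothesis therefore gives $c_A>0$.

We have $\mathbb E|x_i|=p\,\mathbb EA$ and $\mathbb E(x_i-u)_+=pH(u)/2$. Rearranging shows that $x_i$ satisfies (3) whenever $p\le p_0:=\rho c_A$. Condition (3) is preserved under multiplication by a nonzero constant.

Let $y$ be the teacher's residual, as in Section D.2. Take a live gate $z=(\sum_ie_ix_i-t)_+$. If $e_i=0$, then $\mathbb E[y_iz]=0$. Otherwise condition on $|x_i|$ and the other coordinates. The conditional mean of $\operatorname{sgn}(e_ix_i)z$ is nonnegative, so

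$$|\mathbb E[y_iz]|\le\lambda\,\mathbb E[\operatorname{sgn}(e_ix_i)z].$$

Theorem 5.4 gives $\|\mathbb E[yz]\|\le\lambda\mathbb Ez$. The inequality is strict unless exactly one $e_i$ is nonzero. By (1), every SAE has loss at least $\mathcal D(y)$, which the teacher attains.

At any global minimizer, (1) forces $R=y$ and $\langle d_r,\mathbb E[yz_r]\rangle=\lambda\mathbb Ez_r$ for each slot. A live gate therefore depends on one coordinate $x_i$. Equality then forces $d_r=\pm u_i$ and $z_r=0$ a.s. off $\{\pm x_i\ge\lambda\}$, with matching signs.

The event $\{x=0\}$ has positive probability, and $R=y$ on that event gives $b=0$. The coordinates of $R=y$ now show that the pooled code of $\pm u_i$ is $(\pm x_i-\lambda)_+$. ∎

### F.2. Proof of Proposition 5.3

By Section F.1, it suffices to prove $\|m\|<G$ for $n\ge2$ when the $Y_j$ are nonzero multiples of distinct coordinates. We keep the notation of Section E.2, where (9) and (10) did not use (3). Here

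$$h_j(u)=\frac{\mu_j}2\Big(1+\frac u{|e_j|}\Big)^{1-a},\qquad \mu_j=\frac{p|e_j|}{a-1}.$$

Bernoulli's inequality gives (3) with $\rho=p$.

**A bound on total ablation.** We claim that, for every nonempty such sum and every real $t$,

$$\sum_i(G-G_i)\le\Lambda G,\qquad \Lambda=\frac{3-a}{2-a}.\tag{16}$$

By (9), $G-G_i=\mathbb Eh_i(|S_{-i}-t|)$ is even in $t$. Since $G$ is nonincreasing in $t$, we may assume $t\ge0$. Convexity gives

$$\sum_i(G-G_i)\le\mathbb E[S\mathbf 1_{\{S>t\}}]\le G+t/2.$$

This proves (16) when $t\le2G/(2-a)$.

Otherwise $T/t\le3-a$. Each $Y_j$ is symmetric and unimodal. Independent sums of such variables are again symmetric and unimodal, and every such law is a mixture of uniform laws on intervals $[-r,r]$ with $r\ge0$. These are theorems of Wintner and Khintchine (see Dharmadhikari & Joag-Dev, 1988).

For $0\le u<t$, each of these uniform laws gives $[t-u,t+u]$ mass at most $u/t$. Also $h_i(u)\le(T/u)^{a-1}h_i(T)$ for $0<u\le T$. Hence

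$$G-G_i\le\frac1t\int_0^th_i\le\frac{(T/t)^{a-1}}{2-a}\,h_i(T)\le\Lambda h_i(T).$$

Summing and using (10) proves (16).

**The second-moment matrix.** Let $\Sigma_{ij}=\mathbb E[\operatorname{sgn}(Y_i)\operatorname{sgn}(Y_j)z]$. Its diagonal is $\Sigma_{jj}=G-(1-p)G_j$.

Put $\tau_j(w)=\mathbb P(Y_j>|w|)$. For Lipschitz $f$, we have $\mathbb E[\operatorname{sgn}(Y_j)f(Y_j)]=\int f'\tau_j$. Using this twice, for $i\ne j$ and $V=S-Y_i-Y_j$,

$$\Sigma_{ij}=\mathbb E(\tau_i*\tau_j)(V-t)\ge0.$$

The convolution is even, is nonincreasing in $|w|$, has integral $\mu_i\mu_j$, and is at most $p\mu_j/2$. Therefore

$$\frac{\mu_i}{\mu_j}(\tau_i*\tau_j)(w)\le\frac12\min\Big\{\frac{\mu_i^2}{|w|},\,p\mu_i\Big\}\le\frac{p\mu_i^2}{\mu_i+p|w|}\le2p\,h_i(|w|).$$

Apply (9) and (16) to the sum $S_{-j}$:

$$\frac{(\Sigma\mu)_j}{\mu_j}\le G-(1-p-2p\Lambda)G_j<G.$$

The last inequality uses $G_j>0$ and $p<1/(1+2\Lambda)=(2-a)/(8-3a)$.

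The matrix $\Sigma$ is symmetric with nonnegative entries, and $\mu$ is a positive vector. Its spectral radius is therefore below $G$. By Cauchy–Schwarz, $\langle v,m\rangle^2\le G\,v^\top\Sigma v<G^2$ for every unit vector $v$. ∎
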